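# Uncrossing Modulo Two: Certifying Submodular Flow and Lattice Polyhedra in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a system of cut inequalities in a digraph *parity uncrossable* if, whenever two sets are tight at a feasible point, the cut of their intersection is a symmetric difference of tight cuts. When the polyhedron is not full-dimensional, we also impose a unimodularity condition on its affine hull and facets. We prove that such a system defines a box-TDI polyhedron, which is integral if the right-hand side is. The polyhedra that arise include all intersections of two generalized polymatroids, all submodular flow and lattice polyhedra, and all polyhedra of Schrijver's cross-free framework. We give a polynomial-time algorithm that decides whether an explicitly given rational linear system defines a polyhedron of this class, and if so, whether it is integral. The algorithm recognizes the common class; it does not decide membership in the individual classical classes.

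## 1 Introduction

Edmonds' polymatroid intersection theorem [6] began a long series of integrality theorems proved by uncrossing. It was followed by the submodular flows of Edmonds and Giles [7], the lattice polyhedra of Hoffman and Schwartz [13] and of Gröflin and Hoffman [12], and Frank's generalized polymatroids, or g-polymatroids [8]. Schrijver [16] gathered these results in one framework. To apply any of them, one must already know the underlying digraph, lattice or set family.

Frank, Király, Pap and Pritchard [9] considered the situation where only the linear program is known. They showed that a single g-polymatroid can be recognized in polynomial time, and asked for characterizations of intersections of two g-polymatroids and of lattice polyhedra. We take up the question behind these problems: if a polyhedron is integral for one of the classical reasons, can an algorithm prove it integral without being told the reason? We show that it can. Only a small part of the uncrossing argument is needed, and that part is linear over GF(2).

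All polyhedra in this paper are rational and nonempty. A polyhedron is *box-TDI* if it is described by a system that is totally dual integral (TDI) and stays so when arbitrary bounds on the variables are added. An integral box-TDI polyhedron has integral intersection with every integral box.

Let $D=(V,E)$ be a digraph. For a *potential* $\pi\in\mathbb R^V$, define $\partial\pi\in\mathbb R^E$ by $\partial\pi(uv)=\pi(v)-\pi(u)$. For $S\subseteq V$ write $\partial S=\partial\chi_S$, where $\chi_S$ is the characteristic vector. The *cut* of $S$ is the support of $\partial S$. A *cut system* has the form

$$\partial S\cdot x\le b(S)\qquad(S\in\mathcal S),\tag{1}$$

where the family $\mathcal S\subseteq 2^V$ and the function $b$ are arbitrary.

Let $D_E$ be the digraph consisting of disjoint arcs $e=e^-e^+$, one for each $e\in E$. Every system with $\{0,\pm1\}$ coefficients is a cut system in $D_E$. Each zero coefficient leaves a choice: the two ends of that arc may both be put in the set, or both be left out.

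**Definition 1.1 (PU).** A cut system with solution set $P$ is *parity uncrossable* (PU) if the following hold.

- **(PU1)** If $S,T\in\mathcal S$ are tight at $x\in P$, then the cut of $S\cap T$ is the symmetric difference of the cuts of some members of $\mathcal S$ that are tight at $x$.
- **(PU2)** If $F$ is $P$ or a facet of $P$, then the lattice generated by the rows tight on $F$ is also generated by the rows of some totally unimodular matrix.

A polyhedron is PU if some PU cut system describes it.

Condition (PU2) is automatic when $P$ is full-dimensional, since each lattice in question is then zero or generated by one $\{0,\pm1\}$-vector. The definition requires no submodular inequality, and $S\cap T$ need not belong to $\mathcal S$.

### 1.1 Results

Theorem 2.1 says that every PU system defines a box-TDI polyhedron, which is integral when $b$ is integral.

For example, take two arbitrary families $\mathcal B_1,\mathcal B_2$ of nonempty subsets of $E$, and constraints $x(X)\le b_i(X)$ for $X\in\mathcal B_i$, with integer right-hand sides. Suppose that whenever two members of the same family are tight at a feasible point, their intersection is a symmetric difference of tight members of $\mathcal B_1\cup\mathcal B_2$. Then the polyhedron is integral and box-TDI. To see this, represent $X\in\mathcal B_1$ in $D_E$ by the heads of its arcs, and $X\in\mathcal B_2$ by the complement of the set of their tails.

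Theorem 4.3 characterizes PU polyhedra by the solvability of a polynomial-size linear system over GF(2). Theorem 5.1 shows that the classical polyhedra are PU. Together they give our main result.

**Theorem 1.2.** *There is a polynomial-time algorithm that, given an explicit rational system $Ax\le b$ with nonempty solution set $P$, does one of the following.*

1. *It outputs a PU cut system describing $P$, which proves that $P$ is box-TDI, and it decides whether $P$ is integral.*
2. *It correctly reports that $P$ is not PU.*

*The first outcome occurs whenever $P$ is an intersection of two g-polymatroids, a submodular flow polyhedron, a lattice polyhedron, a polyhedron of Schrijver's framework, or a projection of one of these along coordinate axes.*

The input may be any description of $P$. It need not be TDI, and $P$ need not be bounded or full-dimensional. The size of the GF(2) system is controlled by a structure theorem, Theorem 3.1. That theorem also shows that integrality of a PU polyhedron can be checked on intersections of at most two facets (Corollary 4.4).

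In Section 6 we prove that each face of a PU polyhedron is parallel to the circulation space of a digraph. We also show that this weaker, face-by-face property is coNP-hard to test.

**Preliminary definitions.** Faces are nonempty. For a face $F$ of $P\subseteq\mathbb R^E$, let $N_F$ be the space of vectors $c$ for which $c\cdot x$ is constant on $F$, and let $\Lambda_F=N_F\cap\mathbb Z^E$. If $c\cdot x$ is bounded above on $P$, then $F_c$ denotes the face on which it is maximized.

The *normal cone* $C_F=\{c:F\subseteq F_c\}$ spans $N_F$ and has lineality space $N_P$. A face $G$ *covers* $F$ if $F\subset G$ and $\dim G=\dim F+1$. The facets of $C_F$ are the cones $C_G$ with $G$ covering $F$. There are at least two of them when $\dim F\le\dim P-2$.

A *coordinate basis* of a subspace $N\subseteq\mathbb R^E$ is a set $B\subseteq E$ such that restriction $N\to\mathbb R^B$ is bijective. The preimages of the unit vectors are the *standard vectors* for $B$. We call $N$ *regular* if it is spanned by the rows of a totally unimodular (TU) matrix. We use the following standard facts; see [17, Ch. 19].

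- **(F1)** $N$ is regular if and only if the standard vectors are integral for every coordinate basis. In that case they form a TU matrix for each basis.
- **(F2)** The rows of a TU matrix generate all integer vectors in their span. Hence the restriction of a regular space $N$ to a set of coordinates is regular, and each integer vector in it extends to an integer vector of $N$. A regular hyperplane has a $\{0,\pm1\}$ normal.
- **(F3)** Each integer vector of a regular space is congruent modulo 2 to a $\{0,\pm1\}$-vector of that space.

**Theorem 1.3 (Chervet, Grappe and Robert [3]).** *A polyhedron is box-TDI if and only if $N_F$ is regular for every face $F$.*

### 1.2 Related Work

It is coNP-hard to test whether a polyhedron is integral [15], whether a system is TDI or box-TDI [5], and whether a polyhedron is box-TDI [2]. Seymour's decomposition theorem [19] gives a polynomial-time test for TU matrices, and recognition of the larger class of totally equimodular matrices is studied in [20]. These are properties of the matrix alone, whereas the good behaviour of submodular systems depends on the right-hand side.

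The closest earlier result is the recognition algorithm of [9]. From it we take the plan of checking a condition on pairs of constraints by linear programming. There the sets to be uncrossed can be read from the input, while here they must be found.

The unknowns we use to find them are those of Geelen and Gerards [11], who characterized graphic matroids by linear equations over GF(2). Our system can be viewed as imposing their equations on all faces at once, with shared unknowns.

The halving step in Section 2 is related to the parity and bicolouring criteria for total unimodularity of Camion [1] and Ghouila-Houri (see [17, Ch. 19]). It is also related to the equitable splitting of vectors in normal cones studied by Lancini and Pisanu [14]. The lexicographic uncrossing in Section 5 follows Schrijver [16].

## 2 Parity Uncrossing

For a cut system and a face $F$, let $L_F$ be the lattice generated by the rows $\partial S$ that are tight on $F$. It spans $N_F$.

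**Theorem 2.1.** *Let a PU cut system (1) describe $P$. Then, for every face $F$, the space $N_F$ is regular and $L_F=\Lambda_F$. Consequently $P$ is box-TDI, and $P$ is integral if $b$ is integral.*

We need two lemmas. The first shows that, in passing to a smaller face, only a factor of two can be lost.

**Lemma 2.2.** *Let $\sigma,\tau\in\{0,\pm1\}^B$ be linearly independent, and put $M=(\sigma^\perp\cap\mathbb Z^B)+(\tau^\perp\cap\mathbb Z^B)$. If $\sigma$ and $\tau$ have different supports, then $M=\mathbb Z^B$. If both have support $U$, then $M=\{c\in\mathbb Z^B:c(U)\text{ is even}\}$.*

*Proof.* Since $M$ contains $\sigma^\perp\cap\mathbb Z^B$, it is determined by the values of $\sigma$ on it. If, say, $\sigma_e\ne0=\tau_e$, then $\chi_e\in M$ has value $\pm1$, so $M=\mathbb Z^B$.

If both supports equal $U$, then $\sigma\cdot c\equiv\tau\cdot c\equiv c(U)\pmod 2$, so all values are even. As $\sigma\ne\pm\tau$, some vector $\chi_e\pm\chi_f$ is orthogonal to $\tau$ and has value $\pm2$. ∎

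The second lemma recovers this factor. Potentials are multiplied pointwise, and we put $q(\pi)=\pi(\pi-1)/2$.

**Lemma 2.3.** *The following hold for integer potentials.*

1. *If $\pi$ is an integer combination of $\pi_1,\dots,\pi_r$, then $q(\pi)$ is an integer combination of the potentials $\pi_i$, $q(\pi_i)$ and $\pi_i\pi_j$.*
2. *If $\partial\pi(e)=2k$, then $\partial q(\pi)(e)\equiv k\pmod 2$.*

*Proof.* The first part follows from $q(\pi+\rho)=q(\pi)+q(\rho)+\pi\rho$ and $q(\lambda\pi)=\lambda^2q(\pi)+q(\lambda)\pi$. For the second, $q(p+2k)-q(p)=2kp+k(2k-1)$. ∎

*Proof of Theorem 2.1.* Apply (PU1) at a relative interior point of $F$. It gives $\partial(\chi_S\chi_T)\in L_F+2\mathbb Z^E$ for all $S,T$ tight on $F$. Also $q(\chi_S)=0$. So if $\pi$ and $\rho$ are integer combinations of characteristic vectors of sets tight on $F$, then Lemma 2.3 gives

$$\partial q(\pi),\ \partial(\pi\rho)\in L_F+2\mathbb Z^E.\tag{2}$$

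We use downward induction on $\dim F$. For $P$ and its facets, the assertion follows from (PU2) and (F2). Otherwise take distinct faces $G_1,G_2$ covering $F$. By induction, $L_F\supseteq\Lambda_{G_1}+\Lambda_{G_2}$.

Let $B$ be any coordinate basis of $N_F$. The spaces $N_{G_1},N_{G_2}$ restrict to distinct regular hyperplanes of $\mathbb R^B$. By (F2) and Lemma 2.2, either $L_F|_B=\mathbb Z^B$, or there is a nonempty $U\subseteq B$ such that $L_F|_B$ contains all integer vectors with even sum on $U$.

In the latter case choose $e\in U$. Some integer combination $\pi$ of tight sets has $(\partial\pi)|_B=2\chi_e$. By Lemma 2.3, $\partial q(\pi)$ has odd sum on $U$, and by (2) so does some member of $L_F$. Thus $L_F|_B=\mathbb Z^B$ in this case too.

Hence the standard vectors for every coordinate basis lie in $L_F$. By (F1) and (F2), $N_F$ is regular and $L_F=\Lambda_F$. Theorem 1.3 now shows that $P$ is box-TDI.

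Finally, suppose $b$ is integral. On a minimal face $F$, every member of $L_F=\Lambda_F$ takes an integer value. The face is the affine space obtained by fixing the values of the standard vectors for a basis $B$. Setting the coordinates outside $B$ to zero gives an integer point of $F$. ∎

**Remark.** The conclusion concerns the polyhedron, and the PU system itself need not be TDI. Take the eight inequalities $x_1+sx_2+tx_3\le0$ with $(s,t)\in\{0,\pm1\}^2\setminus\{(0,0)\}$, leaving out both ends of each arc with coefficient zero. This system is PU, but the objective $x_1$ has no integral dual solution.

For recognition we need a form of (2) that does not refer to a system.

**Definition 2.4 (Lifting).** A *lifting* of $P$ consists of a digraph with arc set $E$ and, for each integer objective $c$ bounded above on $P$, an integer potential $\pi_c$ with $\partial\pi_c=c$. We require that, for every face $F$ and all integer $c,d\in C_F$,

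$$\partial q(\pi_c),\ \partial(\pi_c\pi_d)\in\Lambda_F+2\mathbb Z^E.$$

**Corollary 2.5.** *Every PU polyhedron has a lifting.*

*Proof.* Since $c\in\Lambda_{F_c}=L_{F_c}$, we can take $\pi_c$ to be an integer combination of sets tight on $F_c$. If $c,d\in C_F$, all the sets used for $c$ and $d$ are tight on $F$, and (2) applies. ∎

## 3 Generating the Lattices $\Lambda_F$

The facet normals of a PU polyhedron need not generate all the lattices $\Lambda_F$, so an algorithm must add redundant inequalities. In this section we locate them. Call a face $F$ *exceptional* if $\dim F\le\dim P-2$ and the lattice

$$M_F=\sum_{G\text{ covers }F}\Lambda_G$$

is smaller than $\Lambda_F$.

**Theorem 3.1.** *Let $P$ be a box-TDI polyhedron with a lifting. Let $F$ be an exceptional face and $B$ any coordinate basis of $N_F$. Then there are facets $G^+,G^-$ of $P$, and a vector $a\in C_F$ that is a standard vector for $B$ up to sign, such that*

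$$F=G^+\cap G^-,\qquad \Lambda_F=M_F+\mathbb Za,\qquad 2a\in\Lambda_{G^+}+\Lambda_{G^-}.$$

*Proof.* **Overview.** We show that $C_F$, modulo its lineality space, is a cone over a cross-polytope with axis $a$. The lifting excludes one configuration of vectors on the boundary of $C_F$. We use this first to find the axis and then to determine the facets.

Identify $N_F$ with $\mathbb R^B$, so that $\Lambda_F=\mathbb Z^B$. Write

$$C=C_F=\{c:\sigma\cdot c\ge0\text{ for all }\sigma\in\Sigma\},$$

where $\Sigma\subseteq\{0,\pm1\}^B$ has one member for each facet of $C$. There are at least two members, and any two are linearly independent because $C$ is full-dimensional.

By Lemma 2.2, all members of $\Sigma$ have the same support $U$, and $M_F$ consists of the integer vectors with $c(U)$ even. Call the other integer vectors *odd*. We may change the signs of coordinates in our identification, since this preserves all parities.

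**Proposition 3.2.** *Let $c_1,\dots,c_r\in C$ be integer vectors, $r\ge2$, any two of which lie on a common facet of $C$. Then no integer combination of them is twice an odd vector.*

*Proof.* Suppose $\sum\lambda_ic_i=2v$, and put $\pi=\sum\lambda_i\pi_{c_i}$. Each of $\partial\pi_{c_i}$, $\partial q(\pi_{c_i})$ and $\partial(\pi_{c_i}\pi_{c_j})$ belongs to $\Lambda_G+2\mathbb Z^E$ for some $G$ covering $F$. So each has even sum on $U$. By Lemma 2.3(1), the same holds for $\partial q(\pi)$. By Lemma 2.3(2), its sum on $U$ is congruent to $v(U)$. ∎

**Proposition 3.3.** *The cone $C$ contains $\chi_k$ or $-\chi_k$ for some $k\in U$.*

*Proof.* Being full-dimensional, $C$ contains odd vectors. Fix distinct positive weights $w_e$, and choose an odd $v\in C$ minimizing $\|v\|=\sum w_e|v_e|$. After sign changes, $v\ge0$. By minimality, $v$ vanishes outside $U$.

Every $\sigma\cdot v$ is odd and hence at least 1. Therefore $v\pm\chi_e\in C$ for all $e\in U$. Let $O$ be the set of coordinates where $v$ has an odd entry. Then $|O|$ is odd. Let $k$ be the element of $O$ of least weight.

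Suppose $|O|\ge3$. For distinct $e,f\in O$, the odd vector $v-\chi_e-\chi_f$ has smaller norm than $v$, so it is not in $C$. Hence some $\sigma$ has $\sigma\cdot v=\sigma_e=\sigma_f=1$, and its facet contains both $v-\chi_e$ and $v-\chi_f$. Likewise, for $e\in O\setminus\{k\}$, the odd vector $v+\chi_k-\chi_e$ has smaller norm. So some facet contains both $v+\chi_k$ and $v-\chi_e$.

Proposition 3.2 therefore applies to both families

$$\{v-\chi_e:e\in O\}\qquad\text{and}\qquad\{v-\chi_e:e\in O\setminus\{k\}\}\cup\{v+\chi_k\}.$$

Their sums are $|O|v-\chi_O$ and $|O|v-\chi_O+2\chi_k$. Both sums lie in $2\mathbb Z^B$, and their halves differ by $\chi_k$. So one of the halves is odd, a contradiction.

Thus $O=\{k\}$. The vectors $(v\pm\chi_k)/2$ are integer vectors in $C$, and one of them is odd. Minimality gives $\|v\|\le(\|v\|+w_k)/2$, which forces $v=\chi_k$. ∎

After a sign change we have $\sigma_k=1$ for all $\sigma\in\Sigma$. Call $e,f\in U$ *equivalent* if $\sigma_e\sigma_f$ is the same for all $\sigma\in\Sigma$. Let $R$ contain one element from each class other than the class of $k$. Restriction to $R\cup\{k\}$ is injective on the span of $\Sigma$. In particular $R\ne\varnothing$.

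**Proposition 3.4.** *Every pattern in $\{\pm1\}^R$ is the restriction of a member of $\Sigma$.*

*Proof.* Otherwise choose a minimal $X\subseteq R$ on which some pattern is missing. After sign changes, the all-plus pattern is missing. No element of $R$ is equivalent to $k$, so $|X|\ge2$. By minimality, every pattern on $X$ with exactly one minus occurs.

Suppose $X=\{e,f\}$. The pattern $(-,-)$ also occurs, because $e$ and $f$ are not equivalent. Then

$$\chi_k+\chi_e,\qquad\chi_k+\chi_f,\qquad-\chi_e-\chi_f$$

belong to $C$, and each of the three occurring patterns gives a facet containing a different pair of them. Their sum is $2\chi_k$, contradicting Proposition 3.2.

Suppose $|X|\ge3$. The vectors $\chi_k-\chi_e$ for $e\in X$, and the vector $g=(|X|-2)\chi_k-\chi_X$, belong to $C$. A facet whose pattern has its only minus at $f$ contains all of them except $\chi_k-\chi_f$. So any two of them lie on a common facet. But

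$$\sum_{e\in X}(\chi_k-\chi_e)-g=2\chi_k,$$

again contradicting Proposition 3.2. ∎

It follows that $\Sigma$ has rank $|R|+1$. Fix $e\in R$. For either sign, the vector $\chi_k\pm\chi_e$ lies in $C$, and the members of $\Sigma$ orthogonal to it have rank $|R|$. The smallest face of $C$ containing it thus has dimension $\dim N_P+1$. So it is maximized on a facet $G^\pm\supseteq F$ of $P$.

The sum $2\chi_k$ of these two vectors is interior to $C$, which gives $G^+\cap G^-=F$. Since $\chi_k$ is odd, $a=\chi_k$ has the required properties. This proves Theorem 3.1. ∎

## 4 Recognizing Parity Uncrossable Polyhedra

### 4.1 The Canonical System

Call a face *shallow* if it is $P$, a facet, or the intersection of two facets. For each shallow face $F$, fix any coordinate basis of $N_F$. Collect those standard vectors, and negatives of standard vectors, that lie in $C_F$. Let $\mathcal A$ be the set of all collected vectors. The *canonical system* is

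$$a\cdot x\le\beta(a):=\max_{x'\in P}a\cdot x'\qquad(a\in\mathcal A).$$

Its rows tight on a face $F$ are the members of $\mathcal A\cap C_F$.

**Lemma 4.1.** *The canonical system describes $P$. If $P$ is box-TDI and has a lifting, then $\mathcal A\cap C_F$ generates $\Lambda_F$ for every face $F$.*

*Proof.* We have $C_P=N_P$, and for a facet $F$ the cone $C_F$ is a half-space of $N_F$. So every standard vector of $P$ is collected with both signs, and every standard vector of a facet with at least one sign. The system therefore contains equations for the affine hull and an inequality defining each facet.

This also proves the second assertion for $P$ and its facets. For smaller faces it follows by downward induction from Theorem 3.1, since every exceptional face is shallow. ∎

The next lemma replaces potentials by sets.

**Lemma 4.2.** *Let $a$ be a standard vector of a regular space $N$, up to sign. Let $\pi$ be an integer potential with $\partial\pi=a$ and $\partial q(\pi)\in(N\cap\mathbb Z^E)+2\mathbb Z^E$. Then there is a set $S$ such that $\partial S=a$ and $\chi_S-\pi$ is constant modulo 2.*

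*Proof.* The vector $\partial q(\pi)$ vanishes outside the support of $a$. Expanding it modulo 2 in the standard vectors therefore gives $\partial q(\pi)\equiv\varepsilon a$ for some $\varepsilon\in\{0,1\}$.

On an arc whose ends have potentials $p$ and $p+1$, the value of $\partial q(\pi)$ is $\pm p$. So on every arc in the support of $a$, the lower potential has parity $\varepsilon$. Take $S=\{v:\pi(v)\not\equiv\varepsilon\pmod 2\}$. ∎

### 4.2 The Equations

Suppose $\mathcal A\subseteq\{0,\pm1\}^E$. Introduce an unknown $p_a(e)\in\mathrm{GF}(2)$ for each $a\in\mathcal A$ and each $e$ with $a_e=0$. For $a,d\in\mathcal A$, define $w_{a,d}\in\mathrm{GF}(2)^E$ by

$$w_{a,d}(e)=\begin{cases}1&\text{if }a_e=d_e\ne0,\\ p_d(e)&\text{if }a_e\ne0=d_e,\\ p_a(e)&\text{if }a_e=0\ne d_e,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

Suppose that $\partial S_a=a$ and $\partial S_d=d$ in some digraph, and that $p_a(e)$ and $p_d(e)$ record whether the ends of an uncut arc $e$ lie in the respective set. Then $w_{a,d}$ is the characteristic vector of the cut of $S_a\cap S_d$.

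For each pair with $F=F_a\cap F_d\ne\varnothing$, we impose

$$w_{a,d}\in\operatorname{span}_{\mathrm{GF}(2)}\{c\bmod2:c\in\mathcal A\cap C_F\}.\tag{4}$$

No product of unknowns occurs in (3), because an arc in neither cut is not in the cut of the intersection. So (4) is a system of linear equations.

**Theorem 4.3.** *For a polyhedron $P$, the following are equivalent.*

1. *$P$ is PU.*
2. *$P$ is box-TDI and has a lifting.*
3. *$N_F$ is regular for $F=P$ and for every facet $F$, the set $\mathcal A$ consists of $\{0,\pm1\}$-vectors, and the equations (4) have a solution.*

*Proof.* (1)⇒(2) is Theorem 2.1 together with Corollary 2.5.

(2)⇒(3). Only solvability needs proof. Each $a\in\mathcal A$ is, up to sign, a standard vector of some $N_G$ with $a\in C_G$. So Lemma 4.2 turns $\pi_a$ into a set $S_a$.

Let $F=F_a\cap F_d\ne\varnothing$. Modulo 2, the vector $\partial(S_a\cap S_d)$ differs from $\partial(\pi_a\pi_d)$ by a combination of $a$ and $d$. It therefore lies in $\Lambda_F+2\mathbb Z^E$. By Lemma 4.1, the sets $S_a$ give a solution of (4).

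(3)⇒(1). A solution specifies sets $S_a$ in $D_E$ with $\partial S_a=a$, and these make the canonical system a cut system. If $S_a,S_d$ are tight at $x$, then $x\in F=F_a\cap F_d$, so all members of $\mathcal A\cap C_F$ are tight at $x$. Thus (4) implies (PU1).

For $P$ and its facets, the tight rows are integral and include every standard vector up to sign. Hence (PU2) follows from (F1) and (F2). ∎

### 4.3 The Algorithm

*Proof of Theorem 1.2.* Let the input have $m$ inequalities and $n$ variables. By linear programming, find the $O(m^2)$ shallow faces and their affine hulls. Gaussian elimination gives their standard vectors. A vector $c$ belongs to $C_F$ exactly when its minimum on $F$ equals its maximum on $P$. So we can compute the set $\mathcal A$, which has $O(nm^2)$ members, and write down (4).

Test the standard vectors of $P$ and of each facet for total unimodularity, which takes polynomial time [19], [17, Ch. 20]. Check that $\mathcal A\subseteq\{0,\pm1\}^E$, and solve (4) by Gaussian elimination. By Theorem 4.3, this decides whether $P$ is PU, and a solution gives a PU cut system.

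In that case $P$ is integral if and only if all $\beta(a)$ are integers. Necessity holds because the objectives $a$ are integral, and sufficiency is Theorem 2.1.

The last sentence of Theorem 1.2 follows from Corollary 4.5 and Theorem 5.1 below. ∎

**Corollary 4.4.** *A PU polyhedron $P$ is integral if and only if the affine hull of each shallow face contains an integer point. If the affine hulls of $P$ and of its facets contain integer points, then $2P$ is integral.*

*Proof.* The first condition is necessary, and it makes every $\beta(a)$ integral. Under the second condition, Theorem 3.1 and downward induction show that $2c\cdot x\in\mathbb Z$ for every face $F$, every $c\in\Lambda_F$ and every $x\in F$. We conclude as in the proof of Theorem 2.1. ∎

The PU polyhedron $\{x:x_1+x_2\le1,\ x_1-x_2\le0\}$ shows that pairs of facets are needed.

**Corollary 4.5.** *A projection of a PU polyhedron along coordinate axes is PU.*

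*Proof.* Let $P'$ be the projection of $P$ to $\mathbb R^{E'}$. It is box-TDI, since that property is preserved by such projections [4]. If $F$ is the preimage in $P$ of a face $F'$ of $P'$, then $N_{F'}$ and $C_{F'}$ consist of the members of $N_F$ and $C_F$ that vanish outside $E'$.

Take a lifting of $P$ and integer vectors $c,d\in C_{F'}$. The vectors $\partial q(\pi_c)$ and $\partial(\pi_c\pi_d)$ vanish outside $E'$. By (F3), each is congruent modulo 2 to a $\{0,\pm1\}$-vector of $N_F$, which must also vanish outside $E'$. So deleting the arcs outside $E'$ gives a lifting of $P'$, and Theorem 4.3 applies. ∎

**Example 4.6.** Let $P\subseteq\mathbb R^3$ be given by $x_i+x_j\le4$ for $i\ne j$ and $x_1+x_2+x_3\le5$. The rows tight at each vertex form a TU matrix, so $P$ is integral and box-TDI. Let $p_i$ be the unknown of the two-term row that omits $x_i$. The equations (4) include $p_i+p_j=1$ for all $i\ne j$, which is impossible. So $P$ belongs to none of the classes listed in Theorem 1.2.

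## 5 The Classical Polyhedra are Parity Uncrossable

We recall Schrijver's framework [16], [18, §60.3c]. Let $W$ be a nonempty finite set. The *sides* of $T\subseteq W$ are $T$ and $W\setminus T$. Two sets *cross* if each side of one meets each side of the other. A family is *cross-free* if no two of its members cross. Consider the system

$$l\le x\le u,\qquad h(T)\cdot x\le f(T)\quad(T\in\mathcal C),\tag{5}$$

where $\mathcal C\subseteq2^W$, $h:\mathcal C\to\{0,\pm1\}^E$, and bounds may be infinite. The framework has two axioms.

- **(S1)** For every $e\in E$ and every cross-free subfamily of at most three members, there are $v,v'\in W$ such that $h(T)_e=\chi_T(v')-\chi_T(v)$ for each member $T$ of the subfamily.
- **(S2)** For all crossing $T,U\in\mathcal C$, there are $T',U'\in\mathcal C$ with $T'\subsetneq T$ such that, whenever $l\le x\le u$,
$$\big(h(T)+h(U)-h(T')-h(U')\big)\cdot x\le f(T)+f(U)-f(T')-f(U').$$

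Schrijver [16] showed that these systems include those of Edmonds and Giles, Hoffman and Schwartz, and Gröflin and Hoffman. Intersections of two g-polymatroids are submodular flow polyhedra [10], so they are included as well.

**Theorem 5.1.** *If (5) satisfies (S1) and (S2) and has a nonempty solution set $P$, then $P$ is PU.*

*Proof.* **Overview.** We first represent the rows by sets in $D_E$ so that non-crossing pairs remain non-crossing. Axiom (S2) says nothing directly about the intersections of the other pairs. To reach them, we choose cross-free optimal duals that depend continuously on the objective. We then show that a certain space of potentials cannot change as the objective moves.

**Proposition 5.2.** *There are vertex sets $S_T$ in $D_E$, for $T\in\mathcal C$, such that $\partial S_T=h(T)$, and $S_T,S_U$ cross only if $T,U$ cross.*

*Proof.* Fix $e\in E$. For each $T$ we choose a *head side* and a *tail side*. We put $e^+$ in $S_T$ if the head side is $T$, and $e^-$ in $S_T$ if the tail side is $T$. It suffices to arrange that $\partial S_T(e)=h(T)_e$, that any two head sides meet, and that any two tail sides meet. Disjoint sides of $T$ and $U$ then correspond to disjoint sides of $S_T$ and $S_U$.

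Call $T$ *live* if $h(T)_e\ne0$. For a live set, the sign of $h(T)_e$ determines both choices. If two such head sides were disjoint, the sets would not cross, and (S1) would put $v'$ in both sides. The same argument applies to tail sides.

Call a side $X$ of a non-live set $T$ *forced* if it contains a side $Y$ of a live set $U$. A forced side meets every side $Y'$ of every live set $U'$. Otherwise $\{T,U,U'\}$ would be cross-free, and the pair $v,v'$ from (S1) would have one member in $Y\subseteq X$ and one in $Y'\subseteq W\setminus X$. This contradicts $h(T)_e=0$. In particular, at most one side of $T$ is forced.

Fix $r\in W$. For non-live $T$, use its forced side as both head and tail side if there is one. Otherwise use the side containing $r$. The opposite side is not forced, so the chosen side meets every side of every live set. It therefore meets every forced side too. Finally, two sides containing $r$ meet. ∎

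Order $\mathcal C$ by nondecreasing size. For a face $F$, let $\mathcal C_F$ consist of the members tight on $F$. Let $K_F$ be the cone generated by the rows $\pm\chi_e$ of the bounds tight on $F$. Write $yh=\sum_Ty_Th(T)$, and define the cone

$$\Gamma_F=\big\{\big(yh+k,\ \textstyle\sum_Ty_T\big):y\in\mathbb R_+^{\mathcal C_F},\ k\in K_F\big\}.$$

Its projection to $\mathbb R^E$ is $C_F$.

For $(c,t)\in\Gamma_F$, consider the vectors $y\in\mathbb R_+^{\mathcal C}$ of total weight $t$ that extend, by multipliers for the bounds, to optimal dual solutions for $c$. By complementary slackness they form the nonempty polytope

$$\big\{y\in\mathbb R_+^{\mathcal C_F}:\textstyle\sum_Ty_T=t,\ c-yh\in K_F\big\}.\tag{6}$$

Let $y(c,t)$ be its lexicographically largest point. This does not depend on $F$. Call $T$ *active* if it occurs in the support of some $y(c,t)$.

**Proposition 5.3.** *Each $y(c,t)$ has cross-free support. If $T$ is active, then $y(h(T),1)$ is the unit vector at $T$.*

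*Proof.* Suppose crossing sets $T,U$ are in the support, with $T$ earlier than $U$. Take $T',U'$ from (S2). On $F$ the constraints of $T,U$ are tight and those of $T',U'$ hold. So the inequality in (S2) is an equality on $F$, and $T',U'\in\mathcal C_F$.

The left-hand side of that inequality is thus maximized over the box at every point of $F$, so its coefficient vector lies in $K_F$. Moving a small weight from $T,U$ to $T',U'$ therefore stays in (6). It increases $y$ lexicographically, because $T'$ precedes both $T$ and $U$. This is a contradiction.

Now let $T$ be in the support of $y(c,t)$, and let $y^0$ be the unit vector at $T$. Then $y^0$ belongs to the polytope (6) for $(h(T),1)$. If $y^1$ were a lexicographically larger point there, then $y(c,t)+\epsilon(y^1-y^0)$ would improve $y(c,t)$ for small $\epsilon>0$. ∎

The value of a bounded linear program is a continuous piecewise linear function of its right-hand side, on the cone of feasible right-hand sides. Applying this to one coordinate after another shows that $y(c,t)$ is continuous and piecewise linear on $\Gamma_F$. Subdivide $\Gamma_F$ into finitely many polyhedral cones of the same dimension, called *cells*, on each of which $y$ is linear. Any two cells are joined by a sequence in which consecutive cells share a facet.

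For a cell $\Delta$, let $\mathcal C_\Delta$ be the support of $y$ in its relative interior. This is a cross-free family of active sets, and it contains the support at every point of $\Delta$. By Proposition 5.3, each active member of $\mathcal C_F$ belongs to some $\mathcal C_\Delta$.

Since $\Delta$ spans the same space as $\Gamma_F$, the rows $\partial S_T$ for $T\in\mathcal C_\Delta$ and the rows of the tight bounds together span $N_F$. They form a TU matrix, because the cuts of a cross-free family form a network matrix [7]. By (F2), they generate $\Lambda_F$.

Consider the cut system formed by the sets $S_T$ for active $T$, together with the singletons $\{e^+\}$ and $\{e^-\}$ representing the finite bounds. It describes $P$, since every bounded objective has an optimal dual solution using only these rows. We have just shown that, for every face, $L_F=\Lambda_F$ and this lattice is generated by a TU matrix. In particular (PU2) holds.

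Condition (PU1) is trivial when one of the two sets is a singleton. The next proposition gives the remaining case.

**Proposition 5.4.** *If $T,U\in\mathcal C_F$ are active, then $\partial(S_T\cap S_U)\in N_F$.*

*Proof.* The space $N_F^\perp$ is spanned by its nonzero vectors of minimal support. Let $z$ be such a vector and $Z$ its support. No bound on a coordinate in $Z$ is tight on $F$. By minimality, $N_F|_Z$ is the hyperplane $H$ of $\mathbb R^Z$ orthogonal to $z$.

Restrict all potentials to the $2|Z|$ ends of the arcs in $Z$. On these potentials,

$$\langle\pi,\rho\rangle=z\cdot\partial(\pi\rho)=\sum_{e\in Z}z_e\big(\pi(e^+)\rho(e^+)-\pi(e^-)\rho(e^-)\big)$$

is a nondegenerate symmetric bilinear form.

Let $\Pi_\Delta$ be the span of the constants and the $\chi_{S_T}$ with $T\in\mathcal C_\Delta$. Then $\partial\Pi_\Delta=H$. For non-crossing sets $S,S'$, the product $\chi_S\chi_{S'}$ is one of $0$, $\chi_S$, $\chi_{S'}$ and $\chi_S+\chi_{S'}-1$. So $\Pi_\Delta$ is closed under products, and the form vanishes on it. Hence $\dim\Pi_\Delta\le|Z|$.

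On the other hand, $\partial$ maps $\Pi_\Delta$ onto a space of dimension $|Z|-1$ and sends the constants to zero. Thus $\dim\Pi_\Delta=|Z|$, the kernel of $\partial$ on $\Pi_\Delta$ consists of the constants, and $\Pi_\Delta$ is its own orthogonal complement.

We claim that $\Pi_\Delta=\Pi_{\Delta'}$ when $\Delta$ and $\Delta'$ share a facet. For $(c,t)$ in that facet, the potential $\sum_Ty_T(c,t)\chi_{S_T}$ belongs to $I=\Pi_\Delta\cap\Pi_{\Delta'}$, and $\partial$ maps it to $c|_Z$. These vectors $c|_Z$ span a subspace of codimension at most one in $H$. Since $I$ contains the constants, it has codimension at most one in each of $\Pi_\Delta$ and $\Pi_{\Delta'}$.

Suppose $\pi\in\Pi_\Delta\setminus I$, and choose $\pi'\in\Pi_{\Delta'}$ with $\partial\pi'=\partial\pi$. Then $\pi'\notin I$, since otherwise $\pi-\pi'$ would be constant. So $I$ and $\pi'$ span $\Pi_{\Delta'}$.

The difference $\mu=\pi-\pi'$ is orthogonal to $I$. Also $\partial\mu=0$, so $\langle\mu,\mu\rangle=0$. Therefore

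$$0=\langle\pi,\pi\rangle=\langle\pi'+\mu,\pi'+\mu\rangle=2\langle\pi',\mu\rangle.$$

Thus $\mu$ is orthogonal to all of $\Pi_{\Delta'}$, and so belongs to it. This gives $\pi\in I$, a contradiction, and the claim follows.

All cells therefore have the same space $\Pi_\Delta$, and it contains both $\chi_{S_T}$ and $\chi_{S_U}$. Hence $z\cdot\partial(S_T\cap S_U)=\langle\chi_{S_T},\chi_{S_U}\rangle=0$. ∎

So $\partial(S_T\cap S_U)\in\Lambda_F=L_F$. Taking $F$ to be the smallest face containing a given point and reducing modulo 2 gives (PU1). This proves Theorem 5.1. ∎

## 6 Faces and Circulation Spaces

### 6.1 Every Face is Graphic

We use the following theorem.

**Theorem 6.1 (Geelen and Gerards [11]).** *Let $B$ be a basis of a binary matroid, with fundamental cocircuits $X_i$ for $i\in B$. The matroid is graphic if and only if there are $\gamma_{ij}\in\mathrm{GF}(2)$ such that, for all distinct $i,j,k\in B$:*

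- *$\gamma_{ij}=\gamma_{ik}$ whenever $(X_j\cap X_k)\setminus X_i\ne\varnothing$;*
- *$\gamma_{ij}+\gamma_{ji}+\gamma_{ik}+\gamma_{ki}+\gamma_{jk}+\gamma_{kj}=1$ whenever $X_i\cap X_j\cap X_k\ne\varnothing$.*

**Theorem 6.2.** *For each face $F$ of a PU polyhedron, the direction space $N_F^\perp$ is the space of circulations of some digraph with arc set $E$.*

*Proof.* Let $a^i$, $i\in B$, be the standard vectors of $N_F$ for some coordinate basis. They form a TU matrix. It represents a binary matroid whose fundamental cocircuits are their supports $X_i$.

Each $a^i$ lies in $L_F$. By (2) and Lemma 4.2, there are sets $S_i$ with $\partial S_i=a^i$ and $\partial(S_i\cap S_j)\in\Lambda_F+2\mathbb Z^E$. For $e\notin X_i$, let $p_i(e)$ record whether the ends of $e$ are in $S_i$, and put $\gamma_{ij}=p_i(j)$. Comparing coordinates in $B$ by means of (3) gives

$$\partial(S_i\cap S_j)\equiv\gamma_{ji}a^i+\gamma_{ij}a^j\pmod 2.$$

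At $e\in X_j\setminus X_i$ this says $p_i(e)=\gamma_{ij}$, which gives the first condition of Theorem 6.1. At $e\in X_i\cap X_j$ it says that $\gamma_{ij}+\gamma_{ji}=1$ exactly when $a^i_e=a^j_e$. Among three signs the number of equal pairs is odd, so the second condition holds as well.

The matroid is therefore graphic. By Camion's theorem [1], two TU matrices with the same support differ only by signs of rows and columns. So a suitable orientation of the graph has cut space $N_F$. ∎

### 6.2 Hardness of the Face-by-Face Condition

Definition 1.1 ties the faces together by using the same sets on all of them. Without this link, recognition becomes hard.

**Theorem 6.3.** *Given a full-dimensional polytope by inequalities with $\{0,\pm1\}$ coefficients, it is NP-hard to distinguish the case that it is not box-TDI from the case that every face is parallel to a circulation space.*

*Proof.* Take a 3-CNF formula with an odd number $m\ge3$ of clauses, arranged cyclically. Let $H$ be the graph on the literal occurrences in which occurrences in consecutive clauses are adjacent. Form a matrix with a row $a_r$ for each occurrence $r$ and with the following columns:

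- for each edge of $H$, a column with 1 at its two ends;
- for each row, a private column with a single 1;
- for each pair of complementary occurrences, a column with $1$ and $-1$ in their rows.

Let $P=\{x\in[-2,2]^E:a_r\cdot x\le2\|a_r\|_1-1\text{ for all }r\}$. The origin is an interior point. Row $r$ says that the nonnegative *deficits* $2-a_{re}x_e$, taken over the support of $a_r$, sum to at least 1. Complementary rows are never tight together, because their deficits in the column of that pair sum to 4.

Suppose the formula is unsatisfiable. Then the rows tight on any face miss some clause, so they induce a bipartite subgraph of $H$. After negating one colour class, each column has at most one $1$ and at most one $-1$ in these rows. They are therefore the conservation equations of a digraph with one additional vertex. Coordinates fixed at a bound are accounted for by detaching their arcs. So the face is parallel to a circulation space.

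Suppose the formula is satisfiable, and choose a true occurrence $r_i$ in each clause. Give the edge $r_ir_{i+1}$ (indices modulo $m$) deficit $1/4$ for odd $i$ and $3/4$ for even $i$, where $1\le i\le m$. Give the private column of $r_1$ deficit $1/2$, and make all other deficits of the chosen rows zero. Set all remaining coordinates to $-2$.

The chosen rows are tight at this point, and the other rows are slack because of their private columns. The smallest face containing the point is an edge of $P$. Its direction has entries $\pm1$ on the odd cycle and $\pm2$ in the private column of $r_1$. By Theorem 1.3 and (F2), $P$ is not box-TDI. ∎

## 7 Open Questions

We do not know whether every PU polyhedron is a projection of a polyhedron of Schrijver's framework. If it is, then Theorem 4.3 characterizes those projections exactly.

The PU system in Section 2 that is not TDI has rows of mixed signs. Is every PU system with $\{0,1\}$ coefficients TDI? A positive answer would let the algorithm certify a min-max theorem for such systems as well.

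Finally, Theorem 6.2 confines PU polyhedra to the graphic side of Seymour's decomposition. Is there a corresponding polynomial-time test on the cographic side?
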